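\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Zp}{\mathbb{Z}_+}
\newcommand{\hQ}{\widehat Q}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\allowdisplaybreaks

\title{Matching Queues with Abandonments in a Hub Topology:\\ Stability of Max-Weight with Any Number of Request Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a discrete-time quantum switch in which $K$ clients request entanglement with a common hub. Requests wait until they are served, while stored qubits decohere and abandon, with the same abandonment law for all clients. Zubeldia, Jhunjhunwala and Maguluri obtained the stability region of Max-Weight for $K=2$, the W-topology. For larger networks they conjectured that the region is the convex hull of the throughputs of all partially backlogged systems.

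We give a necessary and sufficient stability condition for Max-Weight for every $K$, valid outside a null set of critical arrival rates. The condition involves at most $K+1$ of the $2^K$ ways of backlogging the requests, and it allows unequal weights and success probabilities. For $K\geq3$, sufficiency assumes that the numbers of client qubits generated per slot are new better than used in expectation, which holds for Bernoulli, binomial, Poisson and geometric links. We also construct a switch with three clients whose stability region is not convex, which disproves the conjecture. In the same switch, Max-Weight is not throughput optimal even among non-idling policies.
\end{abstract}

\tableofcontents

\section{Introduction}

A quantum network delivers entangled qubits to distant users, who consume them for key distribution, teleportation or distributed computation. Its basic component is the quantum switch. The switch keeps generating entangled pairs with each adjacent node and stores its own half of each pair. To connect two nodes, it measures one stored qubit of each. The measurement uses up both qubits and may fail. Stored qubits also decohere, so they cannot be kept for long.

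In queueing terms, a switch is a three-way matching system in which requests are patient and qubits abandon. The same equations describe an assemble-to-order system with perishable components. Zubeldia, Jhunjhunwala and Maguluri \cite{ZJM} analyzed this model in the W-topology, where two request types compete for the qubits of one node. Their main theorem \cite[Theorem 2]{ZJM} describes the stability region of Max-Weight through the throughputs of three auxiliary systems, in which one or both request queues are infinitely backlogged. It also states that Max-Weight is throughput optimal within their class of non-idling policies. They name larger networks as the main open direction, conjecture that the region is the convex hull of the throughputs of all partially backlogged systems, and point to the combinatorial difficulty that this raises.

The purpose of this paper is to go from two request types to any number. We consider the \emph{hub topology}, in which each of $K$ clients requests connections with one distinguished node, such as a quantum server. The W-topology is the case $K=2$.

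The difficulty is that a short request queue still affects the long ones. Under a non-idling policy, it uses hub qubits that could have been stored for later. The throughput of the long queues therefore depends on the joint steady state of all the short ones, and this changes whenever a queue empties or starts to grow. With two queues, the possible sequences of such events can be listed. With more, one has to exclude cycles in which queues take turns to empty and refill while the total backlog grows.

\subsection{Our contribution}

As in \cite{ZJM}, the arrival streams are independent and all client qubits share one abandonment law, which may differ from that of the hub. We allow unequal success probabilities and arbitrary positive weights. We need only first moments, and we assume that each stream can produce zero arrivals in a slot.

\begin{enumerate}
\item \textbf{Hub topology with $K$ clients:}
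\begin{itemize}
\item[(i)] We define when a set of request types is \emph{self-sustaining}, by inequalities on its backlogged throughputs. If such a set exists, Max-Weight is transient. The converse holds at non-critical rates, provided that all clients except the two most heavily loaded have links that are new better than used in expectation (NBUE). At most $K+1$ explicit sets have to be examined (Theorem~\ref{thm:main}).
\item[(ii)] For NBUE links and non-critical rates, a recursion of at most $K$ steps decides stability. It only visits backlogged systems that are already known to have a steady state (Theorem~\ref{thm:peel}).
\item[(iii)] Without either assumption, we give a sufficient condition that reduces to that of \cite{ZJM} when $K=2$ (Proposition~\ref{prop:sum}). It shows that Max-Weight is throughput optimal among all policies when hub qubits last a single slot (Corollary~\ref{cor:opt}).
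\end{itemize}
\item \textbf{Three clients:} We construct a switch with Bernoulli client links that has two properties (Theorem~\ref{thm:example}).
\begin{itemize}
\item[(i)] Max-Weight is stable at two rate vectors, and no non-idling policy is stable near their midpoint. The convex hull conjecture is thus false, both for Max-Weight and for the class of non-idling policies.
\item[(ii)] Max-Weight with equal weights is transient at rates that another non-idling policy stabilizes. The optimality statement of \cite{ZJM} thus does not extend to $K=3$.
\end{itemize}
\item \textbf{Methodological contribution:}
\begin{itemize}
\item[(i)] We prove that a backlogged client with an NBUE link uses a larger fraction of its qubits than any client that is not backlogged. This orders the clients in the same way in every backlogged system, although the steady states of these systems are unknown.
\item[(ii)] We obtain positive recurrence from one-slot balance equations for limits of time averages. This avoids identifying fluid trajectories.
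\end{itemize}
\end{enumerate}

\subsection{Previous work}

The queueing analysis of quantum switches starts with \cite{Vardoyan}, where requests are always available. When requests queue and qubits last one slot, Max-Weight is throughput optimal \cite{VT}. The closest work to ours is \cite{ZJM}. We take from it the model and the idea of describing stability by partially backlogged throughputs.

Later work on general topologies has concentrated on designing other policies. Bhambay, Vasantam and Walton \cite{BVW1,BVW2} characterize the capacity region over all policies when memories are finite, and attain it by solving a Markov decision process. They also show that Max-Weight can be suboptimal. In the basic example of \cite{BVW2}, one request needs three resources and the better policy holds resources back. In ours, every request needs two qubits and the better policy never idles. Srikant \cite{Srikant} gives polynomial-time policies that achieve a fraction of the capacity region. Nguyen and Bu\v{s}i\'c \cite{NB} give a criterion for the existence of a stabilizing policy in hypergraph matching with reneging, together with a parametrized family of Max-Weight-type policies. These papers do not determine where Max-Weight on the request queues is stable. For qubits with random lifetimes, we know of no such result beyond the topologies of \cite{ZJM}.

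Several of our tools are classical. Backlogged systems are the induced chains of Malyshev and Menshikov; see \cite{FMM}. Recursive stability tests based on saturating queues appear in \cite{Szpankowski,BJL}. They rest on monotonicity of the service rates, which we do not assume. Adding points at infinity in order to average a fast process goes back at least to \cite{HK}. Lemma~\ref{lem:regime}(ii) is a conservation law in the spirit of \cite{SY}, and differentiating an extreme coordinate of a fluid limit, as we do for transience, is a standard device \cite{DW}.

\subsection{Notation}

We write $[k]=\{1,\dots,k\}$, $[0]=\emptyset$ and $z^+=\max\{z,0\}$. A set used as a subscript of a client quantity denotes a sum, so that $Q_U=\sum_{i\in U}Q_i$ and $\rho_U=\sum_{i\in U}\rho_i$. When the time index is omitted, a prime denotes the value one slot later, and $\Delta N=N'-N$. Vectors are in bold.

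\section{Three-way matching in a hub topology}

We first define the model, then study its backlogged versions, and finally state the stability results.

\subsection{Model}\label{sec:model}

Node $0$ is the hub and nodes $1,\dots,K$ are the clients. At the start of slot $t$ there are $N_i(t)$ requests of type $i\in[K]$ and $Q_j(t)$ qubits of node $j\in\{0,\dots,K\}$. Each slot has three stages.

First, qubits abandon. A pair $(\Gamma_0(t),\Gamma(t))\in[0,1]^2$ is drawn, with means $\gamma_0>0$ and $\gamma>0$. Given this pair, each hub qubit abandons with probability $\Gamma_0(t)$ and each client qubit with probability $\Gamma(t)$, independently. This is the de Finetti form of the exchangeable abandonments of \cite{ZJM}. Let $D_j(t)$ be the number of qubits lost at node $j$.

Second, $A_i(t)$ requests of type $i$ and $S_j(t)$ qubits of node $j$ arrive. Their means $\lambda_i$ and $\mu_j$ are positive and finite, and each of these variables is zero with positive probability. The sequences $A_i(\cdot)$, $S_j(\cdot)$ and $(\Gamma_0(\cdot),\Gamma(\cdot))$ are i.i.d.\ and mutually independent. The number of available qubits is $\hQ_j=Q_j-D_j+S_j$.

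Third, a policy makes matching attempts, using only past and present information. An attempt of type $i$ requires a request of that type, and consumes one qubit of node $i$ and one of the hub. It removes the request with probability $p_i>0$, independently of everything else. If $M_i$ attempts of type $i$ are made, with success indicators $Y^{(i)}_\ell$, then
\[
N_i'=N_i+A_i-\sum_{\ell=1}^{M_i}Y^{(i)}_\ell,\qquad Q_i'=\hQ_i-M_i,\qquad Q_0'=\hQ_0-M_{[K]}.
\]
We measure throughput in attempts per slot, so the load of type $i$ is $\rho_i=\lambda_i/p_i$.

A policy is \emph{non-idling} if it ends a slot only when no attempt is possible. \emph{Max-Weight} with weights $c_1,\dots,c_K>0$ ranks the types in decreasing order of $c_i(N_i+A_i)$, breaking ties by an independent uniform permutation. In this order, each type makes attempts until it runs out of requests, client qubits or hub qubits. The weights are arbitrary unless stated otherwise. The setting of \cite{ZJM} is $K=2$, $c_1=c_2$ and $p_1=p_2$.

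Under Max-Weight, the empty state is accessible from every state. Indeed, slots without arrivals can remove all qubits, and a slot in which only nodes $0$ and $i$ receive qubits can remove a request of type $i$. We therefore regard $(\mathbf N(\cdot),\mathbf Q(\cdot))$ as an irreducible Markov chain on the states accessible from the empty state. A general policy is called \emph{rate stable} if $\mathbf N(t)/t\to0$ in probability. This is weaker than positive recurrence.

Each qubit queue is dominated by the same queue without matchings, whose stationary law has finite mean. Hence, starting from the empty state, the variables $Q_j(t)$ and the increments of $N_i(t)$ are uniformly integrable. They are also integrable in any steady state.

\subsection{Infinitely backlogged case}

Suppose that the types in a nonempty set $U$ have infinitely many requests and that the other types are absent. Then $(Q_U,Q_0)$ is a two-way matching system, which makes $\min\{\hQ_U,\hQ_0\}$ attempts in each slot. Abandonments make it positive recurrent; see also \cite[Lemma 2]{ZJM}. Let $f(U)$ be its throughput.

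\begin{proposition}\label{prop:upper}
If $\rho_U>f(U)$ for some nonempty $U$, then under every policy the total number of requests grows at least linearly, almost surely.
\end{proposition}

The proof is a coupling, given in Appendix~\ref{app:upper}.

\subsection{Partially infinitely backlogged case}

Fix $B\subseteq[K]$. In the \emph{$B$-backlogged system}, $N_i=\infty$ for $i\in B$. These types are ranked first, in any order, and the others follow in their Max-Weight order. The types in $B$ make $\min\{\hQ_B,\hQ_0\}$ attempts in total, and all their qubits abandon in the same way. Therefore
\[
X^B=\big(Q_0,\ Q_B,\ (N_i,Q_i)_{i\notin B}\big)
\]
is a Markov chain whose law does not depend on the ranking within $B$. As before, its empty state is accessible from every state.

\begin{definition}\label{def:C}
The set $B$ is \emph{admissible} if $X^B$ has a stationary distribution. For admissible $B$ and nonempty $U\subseteq B$, let
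\[
C_B(U)=\mu_U-\gamma\,\E[Q_U],
\]
where the expectation is taken in the steady state of the $B$-backlogged system in which $B\setminus U$ is always ranked above $U$.
\end{definition}

This is well defined, because under such a ranking $(X^B,Q_U)$ is a Markov chain that is empty whenever $X^B$ is. Balancing the qubits shows that $C_B(U)$ is the throughput of $U$ when it comes last within $B$. It depends on the request laws only through the types outside $B$. The set $[K]$ is always admissible, with $C_{[K]}([K])=f([K])$. The empty set is admissible exactly when the switch is positive recurrent.

We also need to allow rankings within $B$ that vary over time.

\begin{definition}\label{def:regime}
A \emph{$B$-regime} is a law for one slot of the $B$-backlogged system with the following properties.
\begin{itemize}
\item[(a)] The states $(\mathbf N,\mathbf Q)$ and $(\mathbf N',\mathbf Q')$ have the same law, and $N_i<\infty$ for $i\notin B$.
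\item[(b)] Given $(\mathbf N,\mathbf Q)$, the abandonments, arrivals and tie-breaking have the law specified in Subsection~\ref{sec:model}. The ranking within $B$ may depend on all of these in any randomized way.
\item[(c)] The success indicators have their specified law and are independent of the variables in (b), including the state and the ranking.
\end{itemize}
We write $x_i=\E[M_i]$. Repeating the slot extends a regime to a stationary Markov chain.
\end{definition}

\begin{lemma}\label{lem:regime}
In any $B$-regime:
\begin{itemize}
\item[(i)] $B$ is admissible, and $x_i=\rho_i$ for all $i\notin B$;
\item[(ii)] $x_U\geq C_B(U)$ for all nonempty $U\subseteq B$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:regime}. The next lemma is what allows us to relate different backlogged systems. A random variable $S$ on $\Zp$ is \emph{NBUE} if
\[
\E[(S-n)^+]\leq \E[S]\,\PP(S\geq n)\qquad\text{for all }n\in\Zp.
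\]
Every log-concave law is NBUE. This includes the Bernoulli, binomial, Poisson and geometric laws.

\begin{lemma}\label{lem:order}
Consider a $B$-regime, and let $k\in B$ and $i\notin B$. If $S_k$ is NBUE, then $x_k/\mu_k>\rho_i/\mu_i$. In particular, for admissible $B$ and such $k$ and $i$,
\[
\frac{C_B(\{k\})}{\mu_k}>\frac{\rho_i}{\mu_i}.
\]
\end{lemma}

To see why, compare a new qubit of client $i$ with a new qubit of client $k$. The first must wait behind all qubits of $B$, including a whole fresh batch of client $k$. The second waits behind only part of its own batch, and the NBUE property says that this part is stochastically smaller than a whole batch. Appendix~\ref{app:order} gives the proof.

The last lemma identifies groups of queues that can escape to infinity together.

\begin{lemma}\label{lem:escape}
Let $T\subsetneq B$, with $B$ admissible. If $\rho_U>C_B(U)$ for all nonempty $U\subseteq B\setminus T$, then $X^T$ is transient.
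\end{lemma}

Under this hypothesis, whichever group of queues in $B\setminus T$ is currently ranked last receives less than its load. The proof is in Appendix~\ref{app:escape}.

\subsection{Stability of the non-infinitely backlogged case}

\begin{definition}
Let $B$ be nonempty and admissible. A nonempty set $U\subseteq B$ \emph{drains} in $B$ if $\rho_U<C_B(U)$. The set $B$ is \emph{self-sustaining} if $\rho_U>C_B(U)$ for all nonempty $U\subseteq B$. Sets that are empty or not admissible are not self-sustaining. The switch is \emph{critical} if $\rho_U=C_B(U)$ for some admissible $B$ and nonempty $U\subseteq B$.
\end{definition}

Critical switches are exceptional. Suppose that each request law is taken from a family indexed measurably by its mean. For $i\in U\subseteq B$, neither the admissibility of $B$ nor the value of $C_B(U)$ depends on $\lambda_i$. With the other rates fixed, the equality therefore holds for at most one $\lambda_i$. By Fubini's theorem, the critical rate vectors form a Lebesgue null set.

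In the next two theorems, the clients are labeled so that
\begin{equation}\label{eq:label}
\frac{\rho_1}{\mu_1}\geq\frac{\rho_2}{\mu_2}\geq\dots\geq\frac{\rho_K}{\mu_K}.
\end{equation}

\begin{theorem}\label{thm:main}
Consider a hub topology with $K\geq2$ clients under Max-Weight.
\begin{itemize}
\item[(i)] Suppose that the switch is not critical and that $S_k$ is NBUE for all $k\geq3$. If none of the sets $[1],[2],\dots,[K]$ and $\{2\}$ is self-sustaining, then $(\mathbf N(\cdot),\mathbf Q(\cdot))$ is positive recurrent.
\item[(ii)] If some set is self-sustaining, then $(\mathbf N(\cdot),\mathbf Q(\cdot))$ is transient.
\end{itemize}
\end{theorem}

Under the assumptions of Part (i), the condition is thus necessary and sufficient. For $K=2$ the NBUE assumption is void.

To apply Theorem~\ref{thm:main} one must know which sets are admissible, and that is itself a stability question. The following recursion answers both questions together.

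\begin{theorem}\label{thm:peel}
Suppose that the switch is not critical and that $S_k$ is NBUE for all $k\geq2$. Set $k_0=K$. As long as $k_m>0$ and some set drains in $[k_m]$, define
\[
k_{m+1}=\max\big\{\min U:\ U\text{ drains in }[k_m]\big\}-1.
\]
Every set $[k_m]$ obtained in this way is admissible. Max-Weight is positive recurrent if the sequence reaches $0$, and transient otherwise.
\end{theorem}

The next result needs neither NBUE links nor non-criticality.

\begin{proposition}\label{prop:sum}
If $\rho_B<C_B(B)$ for every nonempty admissible $B$, then Max-Weight is positive recurrent.
\end{proposition}

\begin{remark}
Let $K=2$ and $p_1=p_2=p$. The numbers $pC_{[2]}([2])$, $pC_{[2]}(\{i\})$ and $pC_{\{1\}}(\{1\})$ are the throughputs $C_{1,2}$, $\underline C_i$ and $C_1(\lambda_2)$ of \cite{ZJM}. Proposition~\ref{prop:sum} then gives the three stability inequalities of that paper, each imposed where its steady state exists. Proposition~\ref{prop:upper} and Theorem~\ref{thm:main}(ii) give transience of Max-Weight when one of them is strictly reversed. As in \cite{ZJM}, the throughputs are steady-state expectations, and we do not claim closed forms.
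\end{remark}

\begin{corollary}\label{cor:opt}
Suppose that $\gamma_0=1$, or that $\rho_U>C_{[K]}(U)$ for all nonempty $U\subsetneq[K]$. Then Max-Weight is positive recurrent if $\rho_U<f(U)$ for all nonempty $U$, and no policy is rate stable if $\rho_U>f(U)$ for some $U$.
\end{corollary}

\begin{proof}
If $\gamma_0=1$, the types outside $B$ cannot affect those in $B$, so $C_B(B)=f(B)$. In the second case, Lemma~\ref{lem:escape} shows that $[K]$ is the only nonempty admissible set. Now apply Propositions~\ref{prop:sum} and~\ref{prop:upper}.
\end{proof}

\begin{proof}[Proof sketch of Theorem~\ref{thm:main}]
Part (ii) is Lemma~\ref{lem:escape} with $T=\emptyset$. Part (i) takes three steps.
\begin{enumerate}
\item \textbf{Limits of time averages:} We average the law of one slot over a long horizon and pass to a limit in which request queues may be infinite. The limit is a mixture of $B$-regimes. It is enough to show that only $B=\emptyset$ occurs. Suppose otherwise, and let $k$ be the largest index in any set that occurs.
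\item \textbf{The set $[k]$ must occur:} In every other set that occurs and contains $k$, queue $k$ has negative drift, by Lemma~\ref{lem:order} and \eqref{eq:label}, or by the hypothesis on $\{2\}$. Its overall drift cannot be negative.
\item \textbf{The set $[k]$ cannot occur:} We take a smoothed minimum of the workloads of the sets that drain in $[k]$. By Lemma~\ref{lem:escape}, this function is finite in every other regime that occurs, so it has zero drift there. In the $[k]$-regime it has negative drift, which is again impossible.
\end{enumerate}
Appendix~\ref{app:main} contains the complete proof, together with those of Theorem~\ref{thm:peel} and Proposition~\ref{prop:sum}.
\end{proof}

\section{Convexity and throughput optimality with three clients}\label{sec:example}

Theorem~\ref{thm:main} supports one part of the conjecture in \cite{ZJM}: under its assumptions, partially backlogged throughputs determine stability. We now show that the region need not be their convex hull.

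Take $K=3$ and $p_1=p_2=p_3=1$. Each client link generates one qubit with probability $1/2$ and none otherwise. Client qubits last one slot, so $\Gamma\equiv1$. The hub link generates two qubits with probability $1/2$ and none otherwise. In each slot, the stored hub qubits all survive with probability $s\in(0,1)$, and otherwise they all abandon. For an integer $b\geq1$, the requests are
\[
A_1\sim \mathrm{Ber}(\lambda_1),\qquad A_2\sim b\cdot\mathrm{Ber}(\lambda_2/b),\qquad A_3\sim\mathrm{Ber}(\lambda_3).
\]

\begin{theorem}\label{thm:example}
There exist $b$ and $s$ for which this switch has both of the following properties.
\begin{itemize}
\item[(i)] There are two rate vectors at which Max-Weight with equal weights is positive recurrent, while no non-idling policy is rate stable anywhere in some neighborhood of their midpoint.
\item[(ii)] There is an open interval of values of $\lambda_1$ such that, at $(\lambda_1,1/16,1/16)$, Max-Weight is transient with equal weights and positive recurrent with weights $(1,1,c)$, for a suitable $c$.
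\end{itemize}
\end{theorem}

The mechanism is the following. Type $1$ gains from the first stored hub qubit, but gains little from a second one. It is therefore better off when types $2$ and $3$ take their qubits in different slots. Its throughput falls with the probability that both of these queues are nonempty. That probability is small when one of them carries nearly all of their combined load, which gives Part (i). It is also reduced by serving the short queue before the long one, which gives Part (ii). The proof is in Appendix~\ref{app:example}.

\section{Conclusions and future work}

For hub topologies with NBUE client links and non-critical rates, we determined when Max-Weight is stable, for any number of clients. The relevant backlogged sets are found by sorting the clients by load per generated qubit. Convexity of the region and optimality among non-idling policies can both fail with three clients.

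The following questions remain open.
\begin{itemize}
\item[(i)] Is the absence of self-sustaining sets sufficient without the NBUE assumption? We use that assumption only in Lemma~\ref{lem:order}.
\item[(ii)] What happens at the critical rates not covered by Theorem~\ref{thm:main}(ii) or by Propositions~\ref{prop:upper} and~\ref{prop:sum}?
\item[(iii)] What is the region when clients have different abandonment laws, or when no node is shared by all requests? In these cases the total throughput of the backlogged types can depend on their ranking.
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Run the two-way system for $U$ next to the switch, with the same initial qubits and the same arrivals. In each system, make one list of the hub qubits and one of the qubits of $U$. Use the same abandonment indicator for the $\ell$-th qubit of corresponding lists.

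Let $a$ be the cumulative number of attempts in the two-way system minus that of the types $U$ in the switch. Let $h$ and $l$ be the corresponding differences in the numbers of hub qubits and of qubits of $U$. We claim that
\[
a\geq0,\qquad a+h\geq0,\qquad a+l\geq0
\]
at all times. Abandonments move $h$ and $l$ towards zero without crossing it, so they preserve the three inequalities. Arrivals change nothing. In the matching stage, $a+l$ is unchanged and $a+h$ does not decrease. The types $U$ make at most $\min\{\hQ_0,\hQ_U\}$ attempts in the switch. By the last two inequalities, this exceeds the number of attempts in the two-way system by at most $a$. Hence $a$ stays nonnegative.

The types $U$ thus make at most $f(U)t+o(t)$ attempts by time $t$. The first $n$ attempts of type $i$ contain $p_in+o(n)$ successes. It follows that $\sum_{i\in U}N_i(t)/p_i\geq(\rho_U-f(U))t-o(t)$ almost surely. \qed

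\section{Proof of Lemma~\ref{lem:regime}}\label{app:regime}

We use the following fact, here and later. If $V$ and $V'$ are finite and nonnegative, have the same law, and $V'-V$ is integrable, then
\begin{equation}\label{eq:zero}
\E[V'-V]=0.
\end{equation}
Indeed, $\min\{V',n\}-\min\{V,n\}$ has mean zero and is bounded in absolute value by $|V'-V|$, so dominated convergence applies.

(i) The law of $X^B$ in the regime is a stationary distribution. For $i\notin B$, Equation~\eqref{eq:zero} and Wald's identity give $0=\E[\Delta N_i]=\lambda_i-p_ix_i$.

(ii) Let $T=B\setminus U$ and run the stationary chain of the regime. In each slot, list the qubits of $B$ with those of $T$ first, and let $Z_\ell(t)$ indicate that the $\ell$-th one abandons. Set $Q^*(0)=Q_T(0)$ and
\[
Q^*(t+1)=\Big(\sum_{\ell=1}^{Q^*(t)}\big(1-Z_\ell(t)\big)+S_T(t)-\hQ_0(t)\Big)^+ .
\]
Since $M_T\leq\hQ_0$, induction gives $Q^*(t)\leq Q_T(t)$, and so $Q_U(t)\leq Q_B(t)-Q^*(t)$.

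The pair $(X^B,Q_B-Q^*)$ evolves as the chain in Definition~\ref{def:C}. It reaches its empty state almost surely, because $X^B$ is stationary. The time averages of $Q_B-Q^*$ therefore converge to $(\mu_U-C_B(U))/\gamma$. They also converge in mean, since they are dominated by the time averages of the stationary integrable sequence $Q_B$. Hence $\gamma\E[Q_U]\leq\mu_U-C_B(U)$ in the regime. Finally, $\E[\Delta Q_U]=0$ gives $x_U=\mu_U-\gamma\E[Q_U]\geq C_B(U)$. \qed

\section{Proof of Lemma~\ref{lem:order}}\label{app:order}

Consider the chain that moves from $z\geq0$ to $\mathrm{Bin}(z,1-\Gamma)+S_B-S_0$, and let $\tau$ be the first time at which it is negative. Define
\[
\beta(z)=\E_z\Big[\mathbf 1_{\{\tau<\infty\}}\prod_{t=1}^{\tau}\big(1-\Gamma(t)\big)\Big],
\]
where $\Gamma(t)$ is the variable used in the $t$-th step. Then $0\leq\beta\leq1$, we have $\beta(z)=1$ for $z<0$, and
\begin{equation}\label{eq:beta}
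\beta(z)=\E\big[(1-\Gamma)\,\beta\big(\mathrm{Bin}(z,1-\Gamma)+S_B-S_0\big)\big]\qquad\text{for }z\geq0.
\end{equation}
Two copies of the chain driven by the same variables stay ordered until the lower one is negative. Hence $\beta$ is nonincreasing.

Take two consecutive slots of the stationary chain of the regime. Let $\mathcal F$ be the history at the end of the first. Put $G=\hQ_B-\hQ_0$ and $\bar\beta=\E[\beta(G)]$. If $G\geq0$, the types in $B$ use all hub qubits and keep $G$ qubits of their own, so
\begin{equation}\label{eq:G}
G'=\mathrm{Bin}(G,1-\Gamma')+S_B'-S_0'.
\end{equation}
We prove that $x_i<\mu_i\bar\beta$ and $x_k\geq\mu_k\bar\beta$. Since $x_i=\rho_i$, this gives the first assertion. The second follows by taking the regime with a fixed ranking in which $k$ is last within $B$. That regime exists because the full state is empty whenever $X^B$ is.

\medskip\noindent\textbf{Upper bound for $i\notin B$.} Let $\Phi=\hQ_i\,\beta(G)$. Then $\Phi'=(R+S_i')\beta(G')$, where $R$ counts the survivors among the $\hQ_i-M_i$ stored qubits of client $i$. Since $S_i'$ is independent of $G'$, we have $\E[S_i'\beta(G')]=\mu_i\bar\beta$.

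On $\{G\geq0\}$ we have $M_i=0$. Given $\mathcal F$ and $\Gamma'$, the variable $R$ has mean $(1-\Gamma')\hQ_i$ and is independent of $G'$. Equations \eqref{eq:beta} and \eqref{eq:G} thus give $\E[R\beta(G')\mid\mathcal F]=\Phi$. On $\{G<0\}$ we have $\Phi=\hQ_i$, and
\[
\E[R\beta(G')\mid\mathcal F]\leq(1-\gamma)(\hQ_i-M_i)=\Phi-M_i-\gamma(\hQ_i-M_i).
\]
Using $\E[\Phi']=\E[\Phi]<\infty$, we obtain
\[
x_i\leq\mu_i\bar\beta-\gamma\,\E\big[(\hQ_i-M_i)\mathbf 1_{\{G<0\}}\big].
\]
The last expectation is positive. Indeed, with positive probability $X^B$ is empty at the start of the slot, $A_i=S_B=0$, $S_0>0$ and $S_i>0$.

\medskip\noindent\textbf{Lower bound for $k\in B$.} Let
\[
\Psi=\sum_{j=1}^{\hQ_k}\beta(G-j),
\]
and let $q=\hQ_k-M_k$, so that $q\leq G^+$. Arrange the $G^+$ stored qubits of $B$ in a line, with the $q$ qubits of client $k$ at the end. Let $R$ now count the survivors among these $q$ qubits. We split $\Psi'$ into its first $R$ terms and its last $S_k'$ terms.

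If $q>0$, then \eqref{eq:G} applies. For $j\leq R$, the number $G'-j$ equals $S_B'-S_0'$ plus the number of survivors ahead of the $j$-th survivor from the end. So the first $R$ terms contain one contribution from each surviving qubit of client $k$. The qubit that was $j$-th from the end before the abandonments had $G-j\geq0$ qubits ahead of it. By \eqref{eq:beta}, its expected contribution is $\beta(G-j)$. Therefore
\begin{equation}\label{eq:old}
\E\Big[\sum_{j=1}^{R}\beta(G'-j)\ \Big|\ \mathcal F\Big]=\sum_{j=1}^{q}\beta(G-j)\geq\Psi-M_k,
\end{equation}
where the inequality uses $\beta\leq1$. This also holds when $q=0$.

Let $G^\circ=G'-S_k'$, which is independent of $S_k'$. Since $\beta$ is nonincreasing, the last $S_k'$ terms satisfy
\[
\sum_{j=R+1}^{R+S_k'}\beta(G'-j)\geq\sum_{j=1}^{S_k'}\beta(G'-j)=\sum_{n=0}^{S_k'-1}\beta(G^\circ+n).
\]
Put $h(n)=\E[\beta(G^\circ+n)]$, and let $J$ have law $\PP(J=n)=\PP(S_k>n)/\mu_k$. The right-hand side has mean $\mu_k\E[h(J)]$. The NBUE property says that $\PP(J\geq n)\leq\PP(S_k\geq n)$ for all $n$. As $h$ is nonincreasing,
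\[
\mu_k\E[h(J)]\geq\mu_k\E[h(S_k)]=\mu_k\bar\beta.
\]
Together with \eqref{eq:old}, this gives $\E[\Psi']\geq\E[\Psi]-x_k+\mu_k\bar\beta$. Since $\E[\Psi']=\E[\Psi]<\infty$, we conclude that $x_k\geq\mu_k\bar\beta$. \qed

\section{Proof of Lemma~\ref{lem:escape}}\label{app:escape}

Let $H=B\setminus T$. Start with no qubits, no requests outside $B$, and $N_i(0)=n_i$ for $i\in H$.

\subsection{An auxiliary system}

In the auxiliary system, all types in $B$ are served as if they were backlogged. The types in $T$ come first. For $i\in H$ we continue to update $N_i$, allowing negative values, and we rank these types by $c_i(N_i+A_i)$.

We construct these systems for all $\mathbf n$ on one probability space, with common arrivals and tie-breaking. The qubits of $B$ are listed according to the ranking of the previous slot, and the $\ell$-th one uses a common abandonment indicator $Z_\ell(t)$. For $i\in B$, the $r$-th attempt of type $i$ since time zero uses the $r$-th term of a common sequence of success indicators. All random variables of the hub and of the types outside $B$ are also common. The path of $X^B$ is then the same for all $\mathbf n$.

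For each nonempty $U\subseteq H$, we construct in the same way a reference system with a fixed ranking in which $U$ is last within $B$. By the renewal-reward theorem, the types $U$ make $C_B(U)t+o(t)$ attempts in it by time $t$. Suppose that $U$ is last within $B$ throughout some interval in an auxiliary system. From the first visit of $X^B$ to its empty state in this interval until the end of the interval, $Q_U$ and $M_U$ agree with those of the reference system.

Since $X^B$ is positive recurrent, the longest of its excursions from the empty state that start by time $t$ has length $o(t)$, almost surely. By the strong law of large numbers, these excursions each contain $o(t)$ arrivals. All coordinates of $X^B$ are therefore $o(t)$ up to time $t$. Moreover, the number of attempts of type $i$ by time $t$ is at most the number of qubits that client $i$ has received. The strong law for the success indicators thus applies uniformly in $\mathbf n$.

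Consequently, there are a constant $L$ and a random function $e(t)=o(t)$, neither depending on $\mathbf n$, with the following properties. For $0\leq t_1\leq t_2\leq t$,
\begin{equation}\label{eq:lip}
|N_i(t_2)-N_i(t_1)|\leq L(t_2-t_1)+e(t),\qquad i\in H.
\end{equation}
If in addition $U\subseteq H$ is last within $B$ in all slots of $[t_1,t_2)$, then
\begin{equation}\label{eq:bottom}
\sum_{i\in U}\frac{N_i(t_2)-N_i(t_1)}{p_i}\geq\big(\rho_U-C_B(U)\big)(t_2-t_1)-e(t).
\end{equation}

\subsection{Growth of the shortest weighted queue}

Define
\[
m(t)=\min_{i\in H}c_iN_i(t),\qquad \delta=\min_{\emptyset\neq U\subseteq H}\ \frac{\rho_U-C_B(U)}{\sum_{i\in U}1/(c_ip_i)}>0.
\]
Fix a sample path on which the estimates above hold. We claim that $m(t)\geq m(0)+\delta t/2$ for all $\mathbf n$ and all $t$ beyond a threshold that does not depend on $\mathbf n$.

Otherwise, there are initial vectors $\mathbf n^r$ and times $t_r\to\infty$ that violate the inequality. For the system started from $\mathbf n^r$, let
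\[
y_i^r(u)=\frac{c_iN_i(\lfloor ut_r\rfloor)-m(0)}{t_r},\qquad u\in[0,1].
\]
By \eqref{eq:lip} and the Arzel\`a--Ascoli argument, along a subsequence each $y_i^r$ converges uniformly, either to a Lipschitz function $y_i$ or to $+\infty$. The minimum $y$ of the limits is Lipschitz, with $y(0)=0$ and $y(1)\leq\delta/2$.

Take $u\in(0,1)$ at which $y$ and all finite $y_i$ are differentiable, and let $U=\{i:y_i(u)=y(u)\}$. For $i\in U$, the function $y_i-y$ has a minimum at $u$, so $\dot y_i(u)=\dot y(u)$. Near $u$, the coordinates in $U$ are strictly below the others. Since single-slot arrivals are $o(t_r)$, the set $U$ is last within $B$ in the corresponding slots for all large $r$. Equation~\eqref{eq:bottom} then gives $\dot y(u)\geq\delta$. This holds for almost every $u$, so $y(1)\geq\delta$, a contradiction.

Using \eqref{eq:lip} for times below the threshold, we obtain an almost surely finite $\zeta$, not depending on $\mathbf n$, such that
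\begin{equation}\label{eq:growth}
m(t)\geq m(0)+\delta t/2-\zeta\qquad\text{for all }t\geq0.
\end{equation}

\subsection{Transience}

The auxiliary system follows the rules of the $T$-backlogged system as long as $m(t)$ exceeds both $\max_ic_i\cdot\hQ_B(t)$ and $c_j(N_j(t)+A_j(t))$ for all $j\notin B$. These quantities are $o(t)$ and do not depend on $\mathbf n$. By \eqref{eq:growth}, if $\min_in_i$ is large enough, then with probability at least $1/2$ this condition holds forever. On that event, $X^T$ never visits its empty state. Some such initial state is accessible from the empty state, through slots in which only requests of the types in $H$ arrive. Hence $X^T$ is transient. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:peel} and of Proposition~\ref{prop:sum}}\label{app:main}

\subsection{Limits of time averages}\label{app:limits}

Fix $T\subseteq[K]$. Start the $T$-backlogged system from its empty state, with a fixed ranking within $T$. Choose a slot uniformly from $\{0,\dots,r-1\}$. Record its initial and final states, all its random inputs, its ranking and its attempts.

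Let the request queues take values in the compact space $\Zp\cup\{\infty\}$. The qubit queues are tight, so the recorded variables converge in law along a subsequence $r\to\infty$. In the rest of this appendix, $\PP$ and $\E$ refer to the limit. We interpret $\Delta N_i$ as the number of arrivals minus the number of successes, also when $N_i=\infty$. Let $\cB=\{i:N_i=\infty\}\supseteq T$, and say that $B$ \emph{occurs} if $\PP(\cB=B)>0$.

\begin{lemma}\label{lem:limit}
If $B$ occurs, then the limit conditioned on $\{\cB=B\}$ is a $B$-regime. Writing $x_i^B$ for its throughputs, we have
\begin{equation}\label{eq:balance}
\sum_{B\ni i}\PP(\cB=B)\,(\rho_i-x_i^B)\geq0\qquad\text{for all }i\notin T.
\end{equation}
\end{lemma}

\begin{proof}
Before the limit, the laws of the initial and final states differ by at most $1/r$ in total variation. They therefore agree in the limit. The conditional law of the abandonments, arrivals and tie-breaking depends on the state only through the discrete vector $\mathbf Q$, so it is preserved. So is the independence of the success indicators.

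Given the ranking and the inputs, the attempts and the final state are continuous functions of the initial state in the compactified space. Along an almost surely convergent representation, the request queues with finite limits are eventually constant, and those with infinite limits eventually outrank them. The limit thus follows the rules of the $\cB$-backlogged system. The initial and final states have the same infinite coordinates, so conditioning on $\{\cB=B\}$ preserves all the properties in Definition~\ref{def:regime}.

For $i\notin T$, the mean of $\Delta N_i$ before the limit is the mean of $N_i(r)/r$, which is nonnegative. Uniform integrability gives $\E[\Delta N_i]\geq0$. Given $\cB=B$, the mean of $\Delta N_i$ is $p_i(\rho_i-x_i^B)$, and by Lemma~\ref{lem:regime}(i) it vanishes when $i\notin B$.
\end{proof}

In particular, every set that occurs is admissible.

\subsection{Elimination of the larger backlogged sets}

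\begin{lemma}\label{lem:eliminate}
Suppose that the switch is not critical, and let $T=[j]$ with $0\leq j<K$. Suppose that every admissible $B\supsetneq T$, with $k=\max B$, satisfies the following.
\begin{itemize}
\item[(a)] If $B\neq[k]$, then $\{k\}$ drains in $B$.
\item[(b)] If $B=[k]$, then some subset of $B\setminus T$ drains in $B$.
\end{itemize}
Then $T$ is admissible.
\end{lemma}

\begin{proof}
It is enough to show that $T$ is the only set that occurs. Suppose otherwise, and let $k>j$ be the largest index in any set that occurs. All sets that occur are then contained in $[k]$.

If $[k]$ does not occur, then (a) and Lemma~\ref{lem:regime}(ii) give $x_k^B>\rho_k$ for every occurring $B$ that contains $k$. This contradicts \eqref{eq:balance}. So $[k]$ occurs, and is admissible.

Let $\cU$ be the family of subsets of $[k]\setminus T$ that drain in $[k]$. It is nonempty by (b). For $U\in\cU$, define on the states before the limit
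\[
W_U=1+\sum_{i\in U}\frac{N_i}{p_i},\qquad V=\Big(\sum_{U\in\cU}\frac1{W_U}\Big)^{-1},\qquad w_U=\frac{\partial V}{\partial W_U}=\Big(\frac{V}{W_U}\Big)^2.
\]
The numbers $V/W_U$ sum to one. Hence $0\leq w_U\leq1$ and $\sum_Uw_U\geq1/|\cU|$. The function $V$ is concave in $(W_U)_{U\in\cU}$, so
\begin{equation}\label{eq:concave}
|\Delta V|\leq\sum_{U\in\cU}|\Delta W_U|\qquad\text{and}\qquad\Delta V\leq\sum_{U\in\cU}w_U\,\Delta W_U.
\end{equation}
Add $\Delta V$, $\mathbf w$ and $\mathbf w'$ to the recorded variables, and pass to a further subsequence. The bounds on $\mathbf w$ and \eqref{eq:concave} hold in the limit. Since $V\geq0$, telescoping and uniform integrability give
\begin{equation}\label{eq:Vpos}
\E[\Delta V]\geq0.
\end{equation}
We evaluate this mean on each set that occurs.

\medskip\noindent\textbf{Sets $B\neq[k]$.} Here $T\subseteq B\subsetneq[k]$, and both $B$ and $[k]$ are admissible. By Lemma~\ref{lem:escape}, some nonempty $U\subseteq[k]\setminus B$ has $\rho_U\leq C_{[k]}(U)$. The inequality is strict because the switch is not critical, so $U\in\cU$. On $\{\cB=B\}$ we have $W_U<\infty$. With the convention $1/\infty=0$, the function $V$ is finite and continuous at such states. Thus $\Delta V$ is the difference of its values at the final and initial states, and \eqref{eq:zero} gives $\E[\Delta V\mid\cB=B]=0$.

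\medskip\noindent\textbf{The set $[k]$.} On $\{\cB=[k]\}$, all the $W_U$ tend to infinity along the almost surely convergent representation, while their increments have finite limits. Hence $\mathbf w'=\mathbf w$ on this event.

As in Lemma~\ref{lem:limit}, the triples $(\mathbf N,\mathbf Q,\mathbf w)$ and $(\mathbf N',\mathbf Q',\mathbf w')$ have the same law. Properties (b) and (c) of Definition~\ref{def:regime} also continue to hold when $\mathbf w$ is included in the initial state. The factor $w_U\mathbf 1_{\{\cB=[k]\}}$ has the same value at both ends of the slot. If it has positive mean, then reweighting the limit law by this factor and normalizing gives another $[k]$-regime. Applying Lemma~\ref{lem:regime}(ii) to that regime yields
\[
\E\big[w_U\,\Delta W_U\,\mathbf 1_{\{\cB=[k]\}}\big]\leq\big(\rho_U-C_{[k]}(U)\big)\,\E\big[w_U\mathbf 1_{\{\cB=[k]\}}\big].
\]
This is trivially true if the factor has mean zero. Every $U\in\cU$ drains, and $\sum_Uw_U\geq1/|\cU|$. Summing over $\cU$ and using \eqref{eq:concave}, we get $\E[\Delta V\mathbf 1_{\{\cB=[k]\}}]<0$.

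\medskip
The two cases give $\E[\Delta V]<0$, which contradicts \eqref{eq:Vpos}.
\end{proof}

\subsection{Completing the proofs}

We first verify Condition (a) of Lemma~\ref{lem:eliminate}. Let $B$ be admissible, with $k=\max B$ and $B\neq[k]$, and suppose that $S_k$ is NBUE. Some $i<k$ lies outside $B$. By Lemma~\ref{lem:order} and \eqref{eq:label},
\begin{equation}\label{eq:gap}
C_B(\{k\})>\mu_k\frac{\rho_i}{\mu_i}\geq\rho_k.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (ii) is Lemma~\ref{lem:escape} with $T=\emptyset$. For Part (i), we apply Lemma~\ref{lem:eliminate} with $j=0$. In a non-critical switch, a nonempty admissible set that is not self-sustaining has a draining subset. This gives Condition (b). It also gives Condition (a) for $B=\{2\}$, which is the only set with $k\leq2$ and $B\neq[k]$. For $k\geq3$, Condition (a) is \eqref{eq:gap}. Hence $\emptyset$ is admissible, and the switch is positive recurrent.
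\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:peel}]
By \eqref{eq:gap}, Condition (a) now holds for all admissible sets. We show by induction on $m$ that the admissible sets $[j]$ with $j\geq k_m$ are exactly $[k_0],\dots,[k_m]$. This is clear for $m=0$. Suppose that it holds for $m$ and that $k_{m+1}$ is defined.

If $k_{m+1}<j<k_m$, then no subset of $[k_m]\setminus[j]$ drains in $[k_m]$. By non-criticality and Lemma~\ref{lem:escape}, the set $[j]$ is not admissible. Now let $j=k_{m+1}$. For each $l\leq m$, some subset of $[k_l]\setminus[k_{l+1}]\subseteq[k_l]\setminus[j]$ drains in $[k_l]$. So Condition (b) holds, and Lemma~\ref{lem:eliminate} shows that $[j]$ is admissible. This completes the induction.

The sequence is strictly decreasing. If it reaches $0$, then $\emptyset$ is admissible. If it stops at some $k_m>0$, then $[k_m]$ is self-sustaining by non-criticality, and Lemma~\ref{lem:escape} gives transience.
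\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
Take $T=\emptyset$ and sum \eqref{eq:balance} over $i$. With Lemma~\ref{lem:regime}(ii), this gives
\[
\sum_{B}\PP(\cB=B)\big(\rho_B-C_B(B)\big)\geq0,
\]
where the sum is over the nonempty sets that occur. Every term is negative by hypothesis, so the sum is empty. Hence $\emptyset$ occurs, and is admissible.
\end{proof}

\section{Proof of Theorem~\ref{thm:example}}\label{app:example}

Throughout, $0<\lambda_2,\lambda_3\leq1/8$, and all constants in $O(\cdot)$ are absolute.

\subsection{Reduction to one backlogged system}

Under any non-idling policy, a nonempty queue $i$ is served if $S_0=2$, $S_i=1$, and the other two client links do not both produce a qubit. This event has probability $3/16$. So $N_2$ and $N_3$ are dominated by single-server queues with service probability $3/16>1/8$. These queues have bounded increments and negative drift, so their stationary laws have finite moments. The bounds do not depend on $s$ or on the policy, and the bound on $N_3$ does not depend on $b$.

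It follows that $\{1\}$ is admissible for all weights. Let $C=C_{\{1\}}(\{1\})$. It also follows that every nonempty $U\subseteq\{2,3\}$ drains in every admissible set that contains it. Thus only $\{1\}$ can be self-sustaining, and, with the other parameters fixed, only finitely many values of $\lambda_1$ are critical. All client links are NBUE. By Theorem~\ref{thm:main}, Max-Weight is transient if $\lambda_1>C$, and positive recurrent for all but finitely many $\lambda_1<C$.

\subsection{The throughput of the first type}

Consider either the steady state of the $\{1\}$-backlogged system, or the switch under a rate stable non-idling policy. In the second case, probabilities and means denote limits of their time averages along a common subsequence, and each type has throughput $\lambda_i$.

Let $I_i$ be the indicator of $\{N_i+A_i>0\}$, and let $x$ be the throughput of type $1$. Put
\[
d=\PP(I_1=0),\qquad a=\E[I_2+I_3],\qquad v=\E[I_2I_3],\qquad \theta=\PP(Q_0>0).
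\]
The qubit arrivals and the variable $\Gamma_0$ of a slot are independent of $(I_1,I_2,I_3,Q_0)$. Type $1$ can be served only if $I_1=S_1=1$ and a hub qubit is available. Hence
\begin{equation}\label{eq:x}
x\leq\frac{1-d}4+\frac{s\theta}4,
\end{equation}
with equality and $d=0$ in the $\{1\}$-backlogged system.

Outside an event of probability at most $s+d$, we have $I_1=1$ and no stored qubit survives. The number of attempts is then $\min\{S_0,\,S_1+I_2S_2+I_3S_3\}$. A hub qubit is left over exactly when $S_0=2$ and $S_1+I_2S_2+I_3S_3\leq1$. Averaging over the qubit arrivals gives
\[
x+\lambda_2+\lambda_3=\frac14+\frac a4-\frac v{16}+O(s+d),\qquad \theta=\frac12-\frac a8+O(s+d).
\]
Suppose that $x\geq1/4$, as is the case in the backlogged system. Then \eqref{eq:x} gives $d\leq s$ and $x=1/4+O(s)$. Eliminating $a$, we find $\theta=1/2-(\lambda_2+\lambda_3)/2-v/32+O(s)$. Therefore
\begin{equation}\label{eq:F}
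x\leq\frac14+\frac{s}{128}\big(16-16(\lambda_2+\lambda_3)-v\big)+O(s^2).
\end{equation}
In the $\{1\}$-backlogged system, $x=C$ and \eqref{eq:F} is an equality.

\subsection{Non-convexity}

Fix any $b$, and let $v_0=1/(256b)$ and $\varepsilon=3v_0/32$. At $(\lambda_2,\lambda_3)=(1/8-\varepsilon,\varepsilon)$ and at $(\varepsilon,1/8-\varepsilon)$, the queue with rate $\varepsilon$ is nonempty with probability at most $16\varepsilon/3=v_0/2$. At both points, therefore,
\[
C\geq\frac14+\frac{s}{128}\Big(14-\frac{v_0}2\Big)-O(s^2).
\]
Under every policy, $v\geq\PP(A_2>0)\PP(A_3>0)=\lambda_2\lambda_3/b$. At the midpoint $(1/16,1/16)$ this bound equals $v_0$. By \eqref{eq:F}, rate stability of a non-idling policy with $\lambda_1\geq1/4$ then requires
\[
\lambda_1\leq\frac14+\frac{s}{128}(14-v_0)+O(s^2).
\]
For all small $s$, we can choose $\lambda_1>1/4$ strictly between these two bounds and non-critical at both endpoints. The necessary condition given by \eqref{eq:F} and $v\geq\lambda_2\lambda_3/b$ is continuous in the rates, so it fails in a neighborhood of the midpoint. This proves Part (i), for every $b$ and all sufficiently small $s$.

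\subsection{Suboptimality}

Let $\lambda_2=\lambda_3=1/16$, and consider the steady state of the $\{1\}$-backlogged system with any weights. Let $u=\E[I_2]$. Write $v=v_2+v_3$, where $v_i$ is the probability that $I_2=I_3=1$ and type $i$ is ranked last.

Up to $O(s)$, a nonempty queue $i\in\{2,3\}$ is served with probability $3/16$ if both queues are nonempty and $i$ is last, and with probability $1/4$ otherwise. Hence
\begin{equation}\label{eq:flows}
\frac1{16}=\E[M_2]=\frac u4-\frac{v_2}{16}+O(s),\qquad \E[I_2M_3]=\frac{4v_2+3v_3}{16}+O(s).
\end{equation}
Stationarity of $I_2N_3$ gives $\E[I_2(A_3-M_3)]=\E[(I_2-I_2')N_3']$. The indicator $I_2$ can increase only when a batch arrives, so $\PP(I_2\neq I_2')\leq1/(8b)$. By the Cauchy--Schwarz inequality and the moment bound on $N_3$,
\[
\E[I_2M_3]=\E[I_2A_3]+O(b^{-1/2})=\frac u{16}+O(b^{-1/2}).
\]
Combining this with \eqref{eq:flows} and eliminating $u$ yields
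\begin{equation}\label{eq:line}
15v_2+12v_3=1+O(s+b^{-1/2}).
\end{equation}

\noindent\textbf{Equal weights.} For each $n\geq1$, queue $2$ steps down from $n$ to $n-1$ no more often than batches arrive. Thus $\frac3{16}\PP(N_2+A_2=n)\leq1/(16b)$. By this bound and Markov's inequality,
\[
v_2\leq\PP\big(1\leq N_2+A_2\leq\sqrt b\big)+\PP\big(N_3+A_3>\sqrt b\big)=O(b^{-1/2}).
\]
Equation~\eqref{eq:line} gives $v=1/12+O(s+b^{-1/2})$.

\medskip\noindent\textbf{Weights $(1,1,c)$.} Now $v_3\leq\PP(N_2+A_2\geq c)$. For given $b$, the bound on $N_2$ lets us choose $c$, independently of $s$, so that $v_3\leq b^{-1/2}$. Equation~\eqref{eq:line} gives $v=1/15+O(s+b^{-1/2})$.

\medskip
Choose $b$ large, then $c$ as above. For all small $s$, we have $v\geq0.08$ with equal weights and $v\leq0.07$ with weights $(1,1,c)$. By the equality in \eqref{eq:F}, the value of $C$ for the second policy exceeds that for the first by at least $s/12800-O(s^2)$. This is positive for small $s$. Any open interval of non-critical values of $\lambda_1$ between the two thresholds has the property in Part (ii). Taking $s$ small enough for Part (i) as well completes the proof. \qed

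\end{document}
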